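# Akaike's information criterion for histogram density estimation without tail conditions

Claude

*Autonomous unpublished manuscript*

**Summary.** Hall (1990) showed that Akaike's information criterion (*AIC*) breaks down for histograms of heavy-tailed data, under either of two natural definitions of the number of unknown parameters. We give a third definition, a weighted count of the nonempty bins on coarser scales, which needs no assumption about tails. Let the bin width range over all powers of two. Then, for every density on $\mathbb R^d$, the squared Hellinger risk of the selected histogram is at most a constant times the best sum of Kullback-Leibler bias and expected number of nonempty bins per observation. No other multiple of the penalty has this property. If the search is stopped at widths of order $n^{-1/d}$, the histogram is consistent for every density. The criterion also coincides with Kullback-Leibler cross-validation for a smoothed histogram. For that estimator, with widths $1/m$ and $m^d\le n$, it is asymptotically optimal in Kullback-Leibler loss whenever the bias is finite and nonzero at each width $1/m$. For Hall's densities, whose tails decrease like $|x|^{-\alpha}$, we find the exact asymptotic bin width for every $\alpha>1$.

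## 1. Introduction

Likelihood methods for choosing a smoothing parameter are known to be vulnerable to heavy tails [10, 16]. For histograms the reason is simple. An observation which is alone in its bin adds $\log 2$ to the loglikelihood each time the bin is halved, although nothing has been learned. Akaike's criterion [1, 19] is supposed to offset such gains by charging for the number $J$ of unknown parameters. But a histogram on the whole line has infinitely many bins, and it is not clear what $J$ should be.

Hall [11] examined two candidates: the number $J_1$ of nonempty bins, and the number $J_2$ of bins spanned by the sample. For smooth densities with tails of order $|x|^{-\alpha}$ he found that $J_1$ undersmooths drastically when $\alpha$ is below about 2.49, and that $J_2$ oversmooths drastically when $\alpha\le2$. The Cauchy distribution defeats both. His expansions also show that no fixed multiple of $J_1$ works for all $\alpha>1$. Kullback-Leibler cross-validation (*KLCV*) is no help, since it is undefined as soon as one bin contains a single point.

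The purpose of this paper is to show that there is a definition of $J$ under which *AIC* needs no tail condition. We reach the histogram by successive subdivision of coarser bins, and charge
$$N\log\{1+(M-1)/N\}$$
whenever a bin containing $N\ge1$ points is cut into $M$ equal parts. For a well-filled bin this is close to Akaike's charge, $M-1$. For a bin with one point it is $\log M$, which exactly cancels the spurious gain. Our conclusions, which hold in any dimension $d$ unless otherwise stated, are as follows.

*(i) The ordinary histogram*

Let the bin width $h$ range over all powers of two, and let $B(h)$ be the Kullback-Leibler bias. For every density and every sample size, the squared Hellinger risk of the selected histogram is at most
$$C\inf_h\{B(h)+n^{-1}EJ_1(h)\},$$
where $C$ depends only on $d$. Thus the number of nonempty bins is the right measure of complexity, although it is the wrong penalty. If our penalty is multiplied by a constant less than one, the criterion has no minimum. If it is multiplied by a constant greater than one, the bound can fail by a factor of order $\log n$. When the search is stopped at widths of order $n^{-1/d}$, the selected histogram is $L^1$ consistent for every density.

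*(ii) Kullback-Leibler loss*

The new *AIC* is exactly *KLCV* for a smoothed histogram which has no empty bins. Let the width be $1/m$, with $m^d\le n$, and assume only that the bias is finite. We bound the expected excess of the selected estimator's loss over the smallest available loss, with a constant that does not depend on the density. If the bias is also nonzero at each width $1/m$, the ratio of the two losses converges to one in probability. For Hall's univariate densities the selected width is asymptotic to an explicit multiple of $n^{-(\alpha-1)/(3\alpha-1)}$, for every $\alpha>1$.

Risk bounds for penalized likelihood histograms were obtained by Barron, Birgé and Massart [2] and Castellan [8]; see also Birgé and Rozenholc [6]. They concern finite partitions and count every bin, so they say nothing about equal bins on an unbounded support. Saumard and Navarro [15] proved sharp Kullback-Leibler oracle inequalities, again for finite partitions, under conditions on the density, on the bin probabilities and on the decay of the bias. Berlinet and Brunel [4] proved optimality of *KLCV*, under regularity conditions, for the modified histogram of [3], whose finitely many bins come from a given reference density. Rules not based on likelihood can avoid tail conditions at the price of a constant factor, in $L^1$ or Hellinger loss [5, 9]. Mixtures of estimators satisfy general bounds on Kullback-Leibler risk [20], but do not select a width. The model for (ii) is C.J. Stone's theorem [17] on $L^2$ loss and bounded densities.

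Several ingredients are familiar. The smoothed histogram is the predictive density of a finite Pólya tree [13]. Hogg [12] proposed cross-validation for histograms with added pseudo-counts. The quantity $\log\{1+(M-1)/N\}$ is Paninski's bound [14] on the bias of empirical entropy. Asymptotic equivalence of *AIC* and cross-validation in parametric models is due to M. Stone [18].

The criterion is defined in Sect. 2. Section 3 leads to the conclusions in (i), and Sect. 4 to those in (ii). All proofs are in Sect. 5.

## 2. The number of unknown parameters: Akaike's criterion and cross-validation

Let $X_1,\dots,X_n$, $n\ge2$, be a random sample from a density $f$ on $\mathbb R^d$. Let $\mathscr P_h$ be the partition into bins $h(z+[0,1)^d)$, $z\in\mathbb Z^d$. Write $N_A$ for the number of data points in bin $A$, and put $\lambda_A\equiv E(N_A)$. The histogram, its mean and its loglikelihood are
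$$\hat f_h(x)\equiv N_A/(nh^d)\quad(x\in A\in\mathscr P_h),\qquad f_h\equiv E\hat f_h,\qquad \mathscr L(h)\equiv\sum_{i=1}^n\log\hat f_h(X_i).$$
Let $J_1(h)$ be the number of nonempty bins in $\mathscr P_h$. Put
$$K(f,g)\equiv\int f\log(f/g),\qquad H^2(f,g)\equiv\int(\sqrt f-\sqrt g)^2,$$
and recall that $H^2\le K$ for densities. The Kullback-Leibler bias is $B(h)\equiv K(f,f_h)\in[0,\infty]$. Throughout, $0\log0=0$.

If a nonempty bin $A$ is cut into $M$ equal parts, with counts $N_1,\dots,N_M$, the loglikelihood increases by
$$G_A\equiv\sum_{i=1}^MN_i\log(MN_i/N_A)\ge0 .$$
We charge $\psi_M(N_A)$ for the cut, where
$$\psi_M(N)\equiv N\log\{1+(M-1)/N\}.$$
For an empty bin both quantities are zero. As $N$ goes from 1 to $\infty$, $\psi_M(N)$ increases from $\log M$ to $M-1$.

A *tower* is a sequence of widths $s=(h_0,\dots,h_r)$, $r\ge0$, in which each ratio $h_{j-1}/h_j$ is an integer greater than one. Put $M_j\equiv(h_{j-1}/h_j)^d$ and $h(s)\equiv h_r$. Define
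$$J(s)\equiv\sum_{j=1}^r\ \sum_{A\in\mathscr P_{h_{j-1}}}\psi_{M_j}(N_A),\qquad AIC(s)\equiv-\mathscr L\{h(s)\}+J(s).\tag{2.1}$$

Two special cases, both with $d=1$, will help to fix ideas. If $f$ is supported on $[0,1]$ and $s=(1,1/m)$, then $J(s)=m-1+O(m^2/n)$, and we recover the usual criterion. If every ratio equals 2 and $h=h(s)$, then $J(s)$ lies between $\log2$ and 1 times
$$J_1(2h)+J_1(4h)+\dots+J_1(h_0).$$

To relate (2.1) to cross-validation, let $A_j$ be the bin of width $h_j$ containing $x$, and put
$$\tilde g_s(x)\equiv\prod_{j=1}^r\frac{M_j(N_{A_j}+1)}{N_{A_{j-1}}+M_j}.\tag{2.2}$$
This applies Laplace's rule of succession at each cut. The function $\tilde g_s$ is positive, is constant on bins of width $h(s)$, and has average one on each bin of $\mathscr P_{h_0}$. If $\hat\pi$ is any density estimator which is constant on the bins of $\mathscr P_{h_0}$, then
$$\tilde f_s\equiv\hat\pi\,\tilde g_s$$
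is a density. We call it the *smoothed histogram*. Let $\tilde g_{s,i}$ be the version of $\tilde g_s$ computed without $X_i$.

**Theorem 2.1.** *For every sample and every tower,*
$$AIC(s)=-\sum_{i=1}^n\log\tilde g_{s,i}(X_i)-\mathscr L(h_0).\tag{2.3}$$
*Hence, for every density $f$ and any two towers $s,t$ with the same $h_0$,*
$$E\{AIC(s)-AIC(t)\}=nE\int f\log(\tilde g_{t,1}/\tilde g_{s,1}).$$

So *AIC* and *KLCV* for $\tilde f_s$ are the same rule, whatever the choice of $\hat\pi$. Differences of $n^{-1}AIC$ are exactly unbiased for differences of Kullback-Leibler risk at sample size $n-1$.

## 3. Arbitrary tails: risk of the ordinary histogram

In this section all widths are *dyadic*, that is, of the form $2^{-k}$ with $k\in\mathbb Z$, and every cut has $M=2^d$. Regarding *AIC* as a function of width, we have
$$AIC(h)-AIC(h/2)=\sum_{A\in\mathscr P_h}\{G_A-\psi_M(N_A)\}.\tag{3.1}$$
This does not involve $h_0$. We therefore use (3.1) to define *AIC*, up to an additive constant, at all dyadic widths.

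Let $h_-$ be either zero or a nonrandom dyadic width, and let $\hat h$ be any measurable minimizer of *AIC* over dyadic $h\ge h_-$. A minimizer exists with probability one, because (3.1) vanishes for all small $h$ and is nonnegative for all large $h$. Put $f_0\equiv f$.

**Theorem 3.1.** *There is a constant $C$, depending only on $d$, such that for every density $f$ and every $n\ge2$,*
$$\begin{aligned}EH^2(f,\hat f_{\hat h})&\le C\inf_h\{H^2(f,f_h)+K(f_{h_-},f_h)+n^{-1}EJ_1(h)\}\\&\le2C\inf_h\{B(h)+n^{-1}EJ_1(h)\},\end{aligned}\tag{3.2}$$
*the infima being over dyadic $h\ge h_-$.*

The search may be completely unrestricted, with $h_-=0$. By contrast, a criterion whose penalty depends only on the multiset of counts at width $h$ tends to $-\infty$ as $h\to0$.

The last term in (3.2) is of the right size. We show in Sect. 5 that for each fixed $h$,
$$EH^2(f,\hat f_h)\ge\tfrac12H^2(f,f_h)+\{EJ_1(h)-1\}/(12n).\tag{3.3}$$
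Suppose, for example, that $f/f_h$ is bounded uniformly in $h\le1$, so that $B(h)\le\text{const.}\,H^2(f,f_h)$ for those widths. Then the risk of $\hat f_{\hat h}$ is at most a constant multiple of $n^{-1}$ plus the risk at the best dyadic width $h\le1$.

**Theorem 3.2.** *Suppose $h_-=h_-(n)\to0$ and $\inf_nnh_-^d>0$. Then*
$$E\int|\hat f_{\hat h}-f|\to0$$
*for every density $f$. If $h_-=0$, the same conclusion holds for every $f$ with $B(1)<\infty$.*

The first part allows $nh_-^d$ to stay bounded, so that the candidates include inconsistent histograms.

In the usual theory of penalized likelihood, enlarging an adequate penalty by a constant factor costs only a constant factor in risk. That is not so here.

**Theorem 3.3.** *Let $h_-=0$, and replace $\psi_M$ by $\gamma\psi_M$ in (3.1). If $\gamma<1$, then for every $f$ the criterion tends to $-\infty$ as $h\to0$, with probability one. If $\gamma>1$, there is a constant $c=c(\gamma,d)>0$ such that for each sufficiently large $n$ some density $f$ satisfies*
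$$EH^2(f,\hat f_{\hat h})\ge c\,(\log n)\inf_h\{B(h)+n^{-1}EJ_1(h)\}.$$

The reason is that an isolated point stays isolated over many scales, so any error in the charge for it accumulates.

## 4. Arbitrary tails: Kullback-Leibler loss

### *4.1. Introduction*

Theorem 3.1 is confined to dyadic widths and loses a constant factor. We now allow all widths $1/m$ and obtain the factor one. When $f$ has unbounded support the ordinary histogram has infinite Kullback-Leibler loss, so we work with $\tilde f_s$.

Take $h_0=1$, which merely fixes the unit of length, and put $m(s)\equiv1/h(s)$. Let $\mathscr S_n$ be any nonrandom, nonempty set of towers with $m(s)^d\le n$. It may consist of all such towers, or only of the towers $(1,1/m)$. Let $\hat s$ minimize *AIC* over $\mathscr S_n$.

The loss of the smoothed histogram is
$$K(f,\tilde f_s)=K(f_1,\hat\pi)+L(s),\qquad\text{where }L(s)\equiv K(f,f_1\tilde g_s).$$
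The first term is nonnegative and does not depend on $s$, so we state results for $L$. Inequality (4.1) and the first limit in (4.2) below then hold also for the full loss, with any $\hat\pi$ for which $K(f_1,\hat\pi)$ is finite.

We assume that $B(1)<\infty$. This excludes nothing of interest. Since $0\le K(f_{1/m},f_1)\le d\log m$ and $B(1)=B(1/m)+K(f_{1/m},f_1)$, every estimator which is constant on bins of width $1/m$ has infinite loss if $B(1)=\infty$. Put
$$R(s)\equiv nEL(s),\qquad R_*\equiv\min_{s\in\mathscr S_n}R(s).$$

### *4.2. Optimality of the criterion*

**Theorem 4.1.** *There is a constant $C$, depending only on $d$, such that for every density with $B(1)<\infty$ and every $n\ge2$,*
$$nE\Big\{L(\hat s)-\min_{s\in\mathscr S_n}L(s)\Big\}\le C\{R_*^{1/2}(\log n)^5+(\log n)^{10}\}.\tag{4.1}$$

The minimum is inside the expectation, so the comparison is with the best tower for the sample at hand. We have not tried to optimize the powers of $\log n$. They do not affect the next theorem, which applies however slowly $R_*$ diverges.

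**Theorem 4.2.** *Let $f$ be any density on $\mathbb R^d$ such that $0<B(1/m)<\infty$ for each integer $m\ge1$. Then in probability,*
$$L(\hat s)\big/\min_{s\in\mathscr S_n}L(s)\to1,\qquad nL(\hat s)/R_*\to1,\qquad R(\hat s)/R_*\to1.\tag{4.2}$$

There is no assumption of smoothness, boundedness, positivity or finite moments. The condition $B(1/m)>0$ says only that $f$ is not itself one of the histograms. It cannot be dropped. For the uniform density on the unit cube the tower $(1)$ has $L=0$, but *AIC* prefers $(1,\frac12)$ with probability bounded away from zero.

### *4.3. Regularly varying tails*

We return to the densities of [11, Sect. 4]. Let $d=1$, and assume that
$$\begin{gathered}f>0\text{ and }f'\text{ is continuous on }\mathbb R;\text{ and for constants }c_1,c_2>0,\ \alpha_1,\alpha_2>1,\\ f'(x)\sim-c_1\alpha_1x^{-\alpha_1-1}\text{ and }f'(-x)\sim c_2\alpha_2x^{-\alpha_2-1}\text{ as }x\to\infty.\end{gathered}\tag{4.3}$$
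Then $B(h)\sim bh^2$ as $h\to0$, where $b\equiv\frac1{24}\int(f')^2/f$; see [11, proof of Theorem 4.1]. Let $\Pi(x)$ be Poisson with mean $x$, and define
$$D(\alpha)\equiv\alpha^{-1}\int_0^\infty x^{-1/\alpha}E\log\frac{\Pi(x)+1}{x}\,dx,\qquad v(\alpha)\equiv\frac{\pi}{(\alpha-1)\sin(\pi/\alpha)}-D(\alpha).$$
Put $\alpha\equiv\min(\alpha_1,\alpha_2)$, $\beta\equiv v(\alpha)\sum_{k:\alpha_k=\alpha}c_k^{1/\alpha}$, and
$$Q(h)\equiv bh^2+\beta(nh)^{-1+1/\alpha}.$$

**Theorem 4.3.** *The function $v$ is positive on $(1,\infty)$. Assume condition (4.3), and that $\mathscr S_n$ includes the towers $(1,1/m)$ for $2\le m\le n$. Then $h(\hat s)/h^*\to1$ and $L(\hat s)/Q(h^*)\to1$ in probability, where*
$$h^*\equiv\Big\{\frac{(\alpha-1)\beta}{2\alpha b}\Big\}^{\alpha/(3\alpha-1)}n^{-(\alpha-1)/(3\alpha-1)}$$
*minimizes $Q$.*

The function $D$ is Hall's, and measures the spurious gain in loglikelihood. With the penalty $J_1$ the variance constant is $\Gamma(1-1/\alpha)-D(\alpha)$, which changes sign near $\alpha=2.49$. With the penalty (2.1) the gamma function is replaced by $\pi/\{(\alpha-1)\sin(\pi/\alpha)\}$, and the threshold disappears.

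## 5. Proofs

Unless otherwise indicated, $C$ and $c$ are positive constants depending only on $d$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We use two standard inequalities [7, Chaps. 4 and 15]. For probability measures $P,P_0$ and a variable $Z\ge0$,
$$E_PZ\le K(P,P_0)+\log E_{P_0}e^Z.\tag{5.1}$$
For independent variables $\xi_i$ with zero means and for $p\ge2$, Rosenthal's inequality states that
$$\Big\|\sum\xi_i\Big\|_p\le Cp\Big\{\Big(\sum E\xi_i^2\Big)^{1/2}+\Big(\sum E|\xi_i|^p\Big)^{1/p}\Big\}.\tag{5.2}$$

*Proof of Theorem 2.1.* Let $A_0\supset\dots\supset A_r$ be the bins containing $X_i$. Then
$$\tilde g_{s,i}(X_i)=\prod_j\frac{M_jN_{A_j}}{N_{A_{j-1}}-1+M_j}=\frac{\hat f_{h_r}(X_i)}{\hat f_{h_0}(X_i)}\prod_j\Big(1+\frac{M_j-1}{N_{A_{j-1}}}\Big)^{-1}.$$
Taking logarithms and summing over $i$ gives (2.3). The second assertion follows because $\log\tilde g_{s,i}$ is a bounded random function independent of $X_i$. □

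**Lemma 5.1.** *Fix $M\ge2$. Let $N$ points fall independently and uniformly into $M$ cells, and put $G\equiv\sum N_i\log(MN_i/N)$. There exist $\eta,\theta>0$, depending only on $M$, such that for all $N\ge2$,*
$$E\exp[\theta\{G-\psi_M(N)+\eta(G+1)\}]\le1 .$$

*Proof.* The cell containing a given point has count $1+N'$, where $N'$ is $Bi(N-1,1/M)$. By Jensen's inequality, which is strict for $N\ge2$,
$$EG=NE\log\{M(1+N')/N\}<\psi_M(N).$$
Also $0\le G\le MN^{-1}\sum(N_i-N/M)^2$. By Hoeffding's inequality, $\sup_NEe^{\theta_0G}<\infty$ for some $\theta_0>0$. Since $2G\to\chi^2_{M-1}$ in distribution, it follows that $\psi_M(N)-EG\to(M-1)/2$. Therefore $\inf_{N\ge2}\{\psi_M(N)-EG\}>0$.

For small $\eta$, the variable $\xi\equiv G-\psi_M(N)+\eta(G+1)$ thus has $E\xi\le-\eta$ for all $N\ge2$. For small $\theta$ we have $Ee^{\theta\xi}\le1-\theta\eta+C(M)\theta^2\le1$. □

*Proof of Theorem 3.1.* For dyadic $h>h'$, consider the bins of widths $h,h/2,\dots,2h'$ which contain at least two points. Let $U(h,h')$ be their number and $S(h,h')$ the sum of their gains $G_A$. Only these bins contribute to $AIC(h)-AIC(h')$, because $G_A=\psi_M(N_A)$ when $N_A\le1$.

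*Step (i): distance between two histograms.* Starting from $\mathscr P_h$, cut repeatedly every bin which is wider than $h'$ and contains at least two points. Let $f^\dagger$ be the histogram on the resulting partition. Then
$$nK(f^\dagger,\hat f_h)=\sum_i\log(f^\dagger/\hat f_h)(X_i)=S(h,h').$$
The densities $f^\dagger$ and $\hat f_{h'}$ differ only on cells of that partition which contain exactly one point. There are at most $J_1(h')$ of these, and both densities give each of them mass $1/n$. Hence $nH^2(f^\dagger,\hat f_{h'})\le2J_1(h')$, and so
$$nH^2(\hat f_h,\hat f_{h'})\le2S(h,h')+4J_1(h').\tag{5.3}$$

Now fix a dyadic $h\ge h_-$.

*Step (ii): $\hat h>h$.* Let $N_A\ge2$, and put $c_0\equiv\log(4/3)/\log M<1$. If all points of $A$ fall into one part, then $G_A=N_A\log M$ and
$$G_A-\psi_M(N_A)=N_A\log\frac{MN_A}{N_A-1+M}\ge N_A\log\frac{2M}{M+1}\ge c_0G_A .$$
Otherwise $G_A-\psi_M(N_A)\ge c_0G_A-(M-1)$, and the cut increases the number of nonempty bins. There are at most $J_1(h)$ cuts of the second kind. Therefore
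$$0\ge AIC(\hat h)-AIC(h)\ge c_0S(\hat h,h)-(M-1)J_1(h).$$
By (5.3), $nH^2(\hat f_{\hat h},\hat f_h)\le CJ_1(h)$ whenever $\hat h>h$.

*Step (iii): $\hat h<h$.* For dyadic $h'$ with $h_-\le h'\le h$, put
$$Y(h')\equiv AIC(h)-AIC(h')+\eta\{S(h,h')+U(h,h')\},$$
where $Y(h)=0$. Let $Y^*\equiv\sup_{h'}Y(h')\ge0$.

Let $P_0$ be the law of a sample from $f_h$. Under $P_0$, given the counts at width $h'\le h$, the points of different bins are allocated to the parts of those bins independently and uniformly. By Lemma 5.1, $e^{\theta Y(h')}$ is a $P_0$-supermartingale as $h'$ decreases. The maximal inequality gives $P_0(e^{\theta Y^*}>y)\le1/y$, whence $E_{P_0}e^{\theta Y^*/2}\le2$.

The law of $Y^*$ is the same under $f$ as under $f_{h_-}$. So (5.1) yields
$$EY^*\le2\theta^{-1}\{nK(f_{h_-},f_h)+\log2\}.\tag{5.4}$$
If $\hat h<h$ then $\eta\{S(h,\hat h)+U(h,\hat h)\}\le Y^*$, and $J_1(\hat h)\le J_1(h)+(M-1)U(h,\hat h)$. By (5.3),
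$$nH^2(\hat f_h,\hat f_{\hat h})\le C\{Y^*+J_1(h)\}.$$

*Step (iv): conclusion.* We have $E(\sqrt{N_A}-\sqrt{\lambda_A})^2\le\min(1,2\lambda_A)$, and
$$\tfrac12\sum_A\min(1,\lambda_A)\le EJ_1(h)\le\sum_A\min(1,\lambda_A).\tag{5.5}$$
Hence $nEH^2(f_h,\hat f_h)\le4EJ_1(h)$. The first inequality in (3.2) now follows from Steps (ii) and (iii), the triangle inequality, and the fact that $J_1\ge1$. The second holds because neither $H^2(f,f_h)$ nor $K(f_{h_-},f_h)$ exceeds $B(h)$. □

*Proof of Theorem 3.2.* Since $\int|f-g|\le2H(f,g)$, it suffices to show that the bound (3.2) tends to zero. Recall that $f_h\to f$ in $L^1$ as $h\to0$.

In the first case take $h=2^kh_-$, with $k$ fixed. Then $H^2(f,f_h)\to0$. Because $f_{h_-}\le2^{dk}f_h$,
$$K(f_{h_-},f_h)\le\int(f_{h_-}-f_h)^2/f_h\le2^{dk}\int|f_{h_-}-f_h|\to0 .$$
With $\delta\equiv\inf nh_-^d$, (5.5) gives
$$n^{-1}EJ_1(h)\le\int\min\{f_h,(nh^d)^{-1}\}\le\int\min(f,\delta^{-1}2^{-dk})+o(1).$$
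The last integral tends to zero as $k\to\infty$.

In the second case, $n^{-1}EJ_1(h)\to0$ for each fixed $h$. Also $B(h)=B(1)-K(f_h,f_1)\to0$ as $h\to0$ through dyadic values, by lower semicontinuity of $K$. □

*Proof of Theorem 3.3.* Once all points are in separate bins, each halving changes the criterion by $(\gamma-1)n\log M$. This settles the case $\gamma<1$.

Let $\gamma>1$. For large $n$ the criterion tends to $+\infty$ both as $h\to0$ and as $h\to\infty$, so $\hat h$ exists. Let $r$ be the largest integer with $k\equiv2^{dr}\le n^{1/2}$, and put $\varepsilon\equiv\delta rk/n$, where $\delta>0$ is small. Construct $f$ from three pieces, on disjoint unit bins.

(a) In one unit bin, select half of the $2^d$ parts of each bin of width $2^{1-r}$, and spread mass $\varepsilon$ uniformly over the selected parts.

(b) Spread mass $k/n$ uniformly over $n^3$ unit bins.

(c) Spread the remaining mass uniformly over one unit bin.

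Then $B(2^{-r})=0$ and $EJ_1(2^{-r})\le3k$, so the infimum in the theorem is at most $3k/n$. Also $B(1)=\varepsilon\log2$, and $J_1(1)\ge k/2$ with probability tending to one.

Let $Y^*$ be as in Step (iii) above, with $h=1$ and the unmodified penalty. By (5.4), $EY^*\le C(\delta rk+1)$. For each $h'\le2^{-r}$, the modified criterion at $h'$ exceeds its value at 1 by at least
$$(\gamma-1)\,rJ_1(1)\log2-Y^* .$$
By Markov's inequality, if $\delta$ is small and $n$ is large then $P(\hat h>2^{-r})\ge\frac12$.

By (a), any nonnegative $g$ which is constant on bins of width $2^{1-r}$ has $H^2(f,g)\ge\varepsilon/2$. So the risk is at least $\delta rk/(4n)$. Finally, $r\ge c\log n$. □

**Lemma 5.2.** *If $N$ is binomial with mean $\lambda$ and variance $\sigma^2$, and $a\ge0$, then*
$$\operatorname{var}\sqrt{N+a}\ge\sigma^2/(4\lambda+4a+2).$$

*Proof.* We may assume $\sigma^2>0$. Let $N'$ be an independent copy of $N$, and put $\zeta\equiv N+N'+2a$. By the Cauchy-Schwarz inequality, with $0/0=0$,
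$$\operatorname{var}\sqrt{N+a}\ge\tfrac14E\{(N-N')^2/\zeta\}\ge\sigma^4/E\{(N-N')^2\zeta\}.$$
The denominator equals $4\sigma^2(\lambda+a)+2E(N-\lambda)^3$, and $E(N-\lambda)^3\le\sigma^2$. □

*Proof of (3.3).* We have
$$EH^2(f,\hat f_h)=\int(f^{1/2}-E\hat f_h^{1/2})^2+n^{-1}\sum_A\operatorname{var}\sqrt{N_A}.$$
On a given bin let $a_1$ and $a_2^2$ be the averages of $\sqrt f$ and $f$. The mean square distance of $\sqrt f$ from any constant is at least $a_2^2-a_1^2$. Its mean square distance from $a_2$ is $2a_2(a_2-a_1)\le2(a_2^2-a_1^2)$. So the integral is at least $\frac12H^2(f,f_h)$.

All bins but at most one have probability at most $\frac12$. For these, Lemma 5.2 gives $\operatorname{var}\sqrt{N_A}\ge\min(1,\lambda_A)/12$. Now use (5.5). □

We turn to Sect. 4. Put $w(x)\equiv x^2/(1+x)^2$. For a count $N$ with mean $\lambda$, and for $a\ge1$, define
$$\tau_a\equiv\lambda\Big(\frac{N-\lambda}{\lambda+a}-\log\frac{N+a}{\lambda+a}\Big)\ge0,\qquad\rho_a\equiv N\log\frac{N-1+a}{\lambda+a}-\lambda\log\frac{N+a}{\lambda+a}.$$

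**Lemma 5.3.** *Let $N$ be binomial or Poisson. Then $E\tau_a^p\le(Cp^3)^pw(\lambda/a)$ for $p\ge1$, and $E|\rho_a|^p\le(Cp^3)^pw(\lambda/a)$ for $p\ge2$.*

*Proof.* Put $u\equiv(N-\lambda)/(\lambda+a)$ and $\zeta\equiv1/(1+u)$. Note that
$$\rho_a=(N-\lambda)\log(1+u)-N\log\{1+(N-1+a)^{-1}\},$$
the last term being zero if $N=0$. Since $u\zeta\le\log(1+u)\le u$,
$$\tau_a\le\frac{\lambda(N-\lambda)^2\zeta}{(\lambda+a)^2},\qquad|\rho_a|\le\frac{(N-\lambda)^2(1+\zeta)+2N\zeta}{\lambda+a}.\tag{5.6}$$

Suppose $\lambda\ge1$. Bernstein's inequality gives $\|N-\lambda\|_p\le Cp\lambda^{1/2}$. We have $\zeta\le\lambda+1$ always, and $\zeta\le2$ unless $N<\lambda/2$. That event has probability at most $e^{-\lambda/8}$, so $\|\zeta\|_p\le Cp$. By (5.6) and the Cauchy-Schwarz inequality,
$$\|\tau_a\|_p\le Cp^3w(\lambda/a),\qquad\|\rho_a\|_p\le Cp^3w(\lambda/a)^{1/2}.$$
These suffice, because $w\le1$.

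Suppose $\lambda<1$. Then $\zeta\le2$ and $P(N=k)\le\lambda^k/k!$. Hence
$$E|N-\lambda|^{2p}\le(Cp)^{2p}\lambda,\qquad E\{N^{2p}I(N\ge2)\}\le(Cp)^{2p}\lambda^2 .$$
The first bound and (5.6) dispose of $\tau_a$. The second and (5.6) dispose of $\rho_a$ on $\{N\ge2\}$. On $\{N\le1\}$ the definition gives $|\rho_a|\le2\lambda/a\le4w(\lambda/a)^{1/2}$. □

**Lemma 5.4.** *Let sums be over the bins of $\mathscr P_h$. For $a\ge1$ and $p\ge2$,*
$$\Big\|\sum\rho_a\Big\|_p+\Big\|\sum(\tau_a-E\tau_a)\Big\|_p\le Cp^4\Big\{1+\sum w(\lambda_A/a)\Big\}^{1/2}.$$

*Proof.* At most three bins have probability exceeding $\frac14$. By Lemma 5.3 they contribute at most $Cp^3$. The other bins can be divided into at most four groups, each of total probability at most $\frac12$.

Take a group of total probability $q$. The law of its counts has density
$$P\Big[\Pi\{n(1-q)\}=n-\sum N_A\ \Big|\ (N_A)\Big]\Big/P\{\Pi(n)=n\}\le C$$
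with respect to the law of independent Poisson counts with the same means. Here $\Pi\{n(1-q)\}$ is independent of the counts, and the bound is by Stirling's formula.

For Poisson counts $E\rho_a=0$. Thus (5.2) and Lemma 5.3 give the required bound for $\sum\rho_a$, and for $\sum\tau_a$ centred at its Poisson mean. Centring at the true mean instead costs at most a factor of two. □

*Proof of Theorems 4.1 and 4.2.* Write $\Delta(u)\equiv\sum u(X_i)-n\int fu$. By (5.2), for $p\ge2$,
$$|u|\le t\ \text{ and }\ n\int fu^2\le t^2y\quad\text{imply}\quad\|\Delta(u)\|_p\le Cpt(1+y)^{1/2}.\tag{5.7}$$

*Step (i): decomposition of the loss.* Fix a tower $s$ and consider its $j$'th stage, with $M=M_j$. Let $A$ denote a bin of $\mathscr P_{h_{j-1}}$ with $\lambda_A>0$, and let $i$ index its $M$ parts. Put
$$q_i\equiv\frac{\lambda_i}{\lambda_A},\qquad\tilde q_i\equiv\frac{N_i+1}{N_A+M},\qquad\mu_i\equiv\frac{\lambda_A(\lambda_i+1)}{\lambda_A+M}.$$
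Write $\sum_A$ for summation over all such bins and $\sum_i$ for summation over all their parts. Define
$$\ell_j\equiv\sum_i\lambda_i\log(q_i/\tilde q_i)\ge0,\qquad\kappa_j\equiv\sum_i\lambda_i\log(\lambda_i/\mu_i),\qquad W_j\equiv\sum_iw(\lambda_i).$$
Within each $A$ both the $\lambda_i$ and the $\mu_i$ sum to $\lambda_A$. Hence $\kappa_j\ge\sum_i(\sqrt{\lambda_i}-\sqrt{\mu_i})^2$.

Let $\bar g_s$ be (2.2) with all counts replaced by their means. By the chain rule for $K$,
$$nL(s)=nB(h_r)+\sum_j\ell_j,\qquad nK(f,f_1\bar g_s)=nB(h_r)+\sum_j\kappa_j.\tag{5.8}$$
From the definition of $\tau_a$,
$$\ell_j=\kappa_j+\sum_i\tau_1-\sum_A\tau_M-\Delta(u_j),\tag{5.9}$$
where on part $i$ of $A$,
$$u_j\equiv\frac{\lambda_i}{\lambda_i+1}-\frac{\lambda_A}{\lambda_A+M}=\frac{\lambda_i-\mu_i}{\lambda_i+1}.$$
Since $\lambda_i$ and $\mu_i$ are both at most $\lambda_i+1$,
$$|u_j|\le1,\qquad n\int fu_j^2\le4\kappa_j .\tag{5.10}$$

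*Step (ii): a lower bound for the risk of one stage.* We prove that
$$\sum_Aw(\lambda_A/M)\le W_j\le CE\ell_j,\qquad\kappa_j\le CE\ell_j,\tag{5.11}$$
with $C$ not depending on $M$. The first inequality holds because some part of $A$ has $\lambda_i\ge\lambda_A/M$.

For the second, fix $A$ and condition on $N_A=N\ge1$. Apply (5.9) to a sample of size $N$ lying in $A$, for which $\tau_M=0$. Put $\lambda_i'\equiv Nq_i$ and $\mu_i'\equiv N(\lambda_i'+1)/(N+M)$. The inequality $y-1-\log y\ge(\sqrt y-1)^2$ and Lemma 5.2 give
$$E(\tau_1\mid N)\ge\frac{\lambda_i'}{\lambda_i'+1}\operatorname{var}(\sqrt{N_i+1}\mid N)\ge\tfrac16(1-q_i)w(\lambda_i').$$
Therefore, writing $K(q,\tilde q)$ for the divergence between the two probability vectors on the parts of $A$,
$$NE\{K(q,\tilde q)\mid N\}\ge\sum_{i=1}^M\Big\{\big(\sqrt{\lambda_i'}-\sqrt{\mu_i'}\big)^2+\tfrac16(1-q_i)w(\lambda_i')\Big\}.\tag{5.12}$$

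We claim that the right-hand side is at least $c\sum w(\lambda_i')$. This is clear if every $q_i\le\frac34$. If $q_1>\frac34$, say, it suffices to show that the right-hand side is at least $c$. When $M\le3N$ we have $\mu_2'\ge\frac14$, so either $\lambda_2'\ge\frac1{16}$ or $(\sqrt{\lambda_2'}-\sqrt{\mu_2'})^2\ge\frac1{16}$. When $M>3N$ we have $\mu_1'\le N/2$ and $\lambda_1'>3N/4$. The claim follows in each case.

Now divide (5.12) by $N$ and average over $N$. Use the identity $E\{N\phi(N)\}=\lambda_AE\phi(N'+1)$, where $N'$ is $Bi(n-1,\lambda_A/n)$, and then Jensen's inequality:
$$\lambda_AEK(q,\tilde q)\ge c\lambda_A\sum_{i=1}^ME\frac{Nq_i^2}{(1+Nq_i)^2}\ge c\sum_{i=1}^M\frac{\lambda_i^2}{(2+\lambda_i)^2}.$$
Summing over $A$ gives $W_j\le CE\ell_j$. Finally, (5.9) and Lemma 5.3 give $\kappa_j\le E\ell_j+\sum_AE\tau_M\le E\ell_j+CW_j$. This proves (5.11).

*Step (iii): fluctuations of the loss.* Let $s_*$ minimize $R$ over $\mathscr S_n$. Write $m=m(s)$, $m_*=m(s_*)$ and
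$$T(s)\equiv1+\log m+\log m_*+\log[1+\min\{R(s),n\}].$$
Put $Z_1(s)\equiv nL(s)-R(s)$. By (5.7), (5.9)–(5.11) and Lemma 5.4,
$$\|\ell_j-E\ell_j\|_p\le Cp^4(1+E\ell_j)^{1/2}.$$
There are at most $\log_2m$ stages, and $E\ell_j\le R(s)$. Hence
$$\|Z_1(s)\|_p\le Cp^4T(s)\{1+R(s)\}^{1/2}.\tag{5.13}$$

*Step (iv): fluctuations of the criterion.* We show that (5.13) holds also for
$$Z_2(s)\equiv\{AIC(s)-nL(s)\}-\{AIC(s_*)-nL(s_*)\}.$$
We have $L(s)=B(1)-\int f\log\tilde g_s$, and
$$N\log(N-1+a)-\lambda\log(N+a)=(N-\lambda)\log(\lambda+a)+\rho_a .$$
Together with (2.3) these give
$$AIC(s)-nL(s)+\mathscr L(1)+nB(1)=-\Delta(\log\bar g_s)-\sum_j\Big(\sum_i\rho_1-\sum_A\rho_{M_j}\Big).$$
The sums of $\rho$'s, for both $s$ and $s_*$, are bounded as in Step (iii). It remains to treat $\Delta(u)$, where $u\equiv\log(\bar g_s/\bar g_{s_*})$.

First we bound $|u|$. Since $1\le M(\lambda+1)/(\lambda+M)\le M$, the product defining $\bar g_s$ telescopes to give
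$$1\le\bar g_s(x)\,(\lambda_{A_0}+1)/(\lambda_{A_r}+1)\le m^d.\tag{5.14}$$
Let $A$ and $A'$ be the bins of widths $1/m$ and $1/m_*$ which contain $x$. The sides of $A\cap A'$ are positive multiples of $1/(mm_*)$. So $A\cap A'$ occupies a fraction $\delta\ge m_*^{-d}$ of $A$. By the triangle inequality in $L^2(A\cap A')$,
$$(\delta\lambda_A)^{1/2}\le\lambda_{A'}^{1/2}+\{nH^2(f,f_{1/m})\}^{1/2}\le\lambda_{A'}^{1/2}+R(s)^{1/2}.$$
Consequently
$$(\lambda_A+1)/(\lambda_{A'}+1)\le\min[\,n+1,\ 2m_*^d\{1+R(s)\}\,].$$
The same argument applies with $s$ and $s_*$ interchanged, and $R(s_*)\le R(s)$. In view of (5.14), $|u|\le CT(s)$.

Next we bound $\int fu^2$. If $y\ge0$, $a,a'>0$, $t\ge1$ and $|\log(a/a')|\le t$, then
$$y\log^2(a/a')\le32t^2\{(\sqrt y-\sqrt a)^2+(\sqrt y-\sqrt{a'})^2\}.$$
Indeed, if $\min(a,a')\ge y/4$ then $\sqrt y\,|\log(a/a')|\le4|\sqrt a-\sqrt{a'}|$. Otherwise $y\le4\{\sqrt y-\sqrt{\min(a,a')}\}^2$. Take $y=f$, $a=f_1\bar g_s$ and $a'=f_1\bar g_{s_*}$, and use (5.8) and (5.11):
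$$n\int fu^2\le CT(s)^2\,n\{K(f,f_1\bar g_s)+K(f,f_1\bar g_{s_*})\}\le CT(s)^2R(s).$$
Now (5.7) completes the proof of (5.13) for $Z_2$.

*Step (v): uniformity.* At most $m^2$ towers have $m(s)=m$. This follows by induction, on classifying towers by their first ratio $k$ and noting that $\sum_{k\ge2}(m/k)^2\le m^2$. Put
$$\varphi(s)\equiv T(s)^5\{1+R(s)\}^{1/2},\qquad\Xi\equiv\max_{s\in\mathscr S_n}\{|Z_1(s)|+|Z_2(s)|\}/\varphi(s).$$
Take $p_s\equiv4T(s)$. By Steps (iii) and (iv), for a suitable constant $C_1$ the variables $\xi_s\equiv\{|Z_1(s)|+|Z_2(s)|\}/\{C_1\varphi(s)\}$ satisfy $\|\xi_s\|_{p_s}\le e^{-1}$. Hence
$$C_1^{-2}E\Xi^2\le1+\sum_sE\xi_s^{p_s}\le1+\sum_sm(s)^{-4}\le3.\tag{5.15}$$

Let $\check s$ minimize $L$ over $\mathscr S_n$. Note that $\varphi(s_*)\le32\varphi(s)$ for all $s$. The inequalities $AIC(\hat s)\le AIC(s_*)$ and $L(\check s)\le L(s_*)$ therefore imply that
$$0\le R(s)-R_*\le C\,\Xi\,\varphi(s)\qquad\text{for }s=\hat s\text{ and }s=\check s.\tag{5.16}$$
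It follows that
$$n\{L(\hat s)-L(\check s)\}\le C\,\Xi\{\varphi(\hat s)+\varphi(\check s)\}.\tag{5.17}$$

*Step (vi): conclusion.* We always have $T(s)\le C\log n$. Solving the quadratic inequality (5.16) gives, for $s=\hat s$ and $s=\check s$,
$$\{1+R(s)\}^{1/2}\le(1+R_*)^{1/2}+C\,\Xi(\log n)^5 .$$
Substitute this into (5.17), take expectations and use (5.15). This proves Theorem 4.1.

Now fix $f$ as in Theorem 4.2. If $m=m(s)\ge2$, then (5.11) for the last stage and the bound $n\ge m^d$ give
$$R(s)\ge nB(1/m)+c\sum_{A\in\mathscr P_{1/m}}w(\lambda_A)\ge nB(1/m)+cm^d\int w(f_{1/m}).\tag{5.18}$$
The integral is positive for each $m$. Since $w$ is Lipschitz, it converges to $\int w(f)>0$. So it is bounded below by a positive constant depending on $f$. If $m=1$ then $R(s)=nB(1)$.

Because every $B(1/m)$ is positive, it follows that $R_*\to\infty$. It also follows that $T(s)\le C(f)\log\{2+R(s)\}$. Thus $\max_s\varphi(s)/R(s)\to0$. By (5.15), $\max_s|nL(s)/R(s)-1|\to0$ in probability. By (5.16), both $R(\hat s)/R_*$ and $R(\check s)/R_*$ tend to one in probability. These facts give (4.2). □

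*Proof of Theorem 4.3.* In this proof constants may depend on $f$. Put
$$\omega(\lambda)\equiv\lambda[\log(1+\lambda)-E\log\{1+\Pi(\lambda)\}].$$
This is $E\tau_1$ for a Poisson count. By Jensen's inequality and Lemma 5.3, $0<\omega(\lambda)\le Cw(\lambda)$ for $\lambda>0$. For any $\alpha>1$, a change of variable and an integration by parts give
$$\int_0^\infty\omega(y^{-\alpha})\,dy=\int_0^\infty y^{-\alpha}\log(1+y^\alpha)\,dy-D(\alpha)=\frac{\alpha}{\alpha-1}\int_0^\infty\frac{dy}{1+y^\alpha}-D(\alpha)=v(\alpha).$$
Hence $v(\alpha)>0$.

*Step (i): the order of $h(\hat s)$.* Condition (4.3) implies $|f'(x)|/f(x)\le C/(1+|x|)$. So $f/f_h$ is bounded away from zero and infinity for $h\le1$, and Theorem 4.2 applies. Furthermore, for $1\le m\le n$,
$$B(1/m)\ge cm^{-2},\qquad\sum_{A\in\mathscr P_{1/m}}w(\lambda_A)\asymp m\int w(nf/m)\asymp m(n/m)^{1/\alpha}.\tag{5.19}$$
By (5.18), all towers in $\mathscr S_n$ satisfy
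$$R(s)\ge cnQ\{h(s)\}.\tag{5.20}$$

*Step (ii): the risk when $h(s)\asymp h^*$.* Here $m\to\infty$ and $n/m\to\infty$. Let $V(m)$ be the sum of $E\tau_1$ over the bins of $\mathscr P_{1/m}$. The count in the bin containing $x=(c_1n/m)^{1/\alpha_1}y$, $y>0$, is asymptotically Poisson with mean $y^{-\alpha_1}$. By Lemma 5.3 its value of $E\tau_1$ is at most $C\min(1,y^{-2\alpha_1})$. The left tail is similar. By dominated convergence,
$$V(m)\sim m\sum_{k=1}^2(c_kn/m)^{1/\alpha_k}v(\alpha_k),$$
and so $nB(1/m)+V(m)\sim nQ(1/m)$.

The quantity $E\tau_a=\lambda\{\log(\lambda+a)-E\log(N+a)\}$ is nonincreasing in $a$, as is seen by differentiating and applying Jensen's inequality. Take expectations in (5.9) and sum over $j$. Each bin of an intermediate width contributes $E\tau_1-E\tau_M\ge0$. By Lemma 5.3 and (5.19), the unit bins contribute $O(n^{1/\alpha})$. Therefore
$$R(s)\ge nB(1/m)+V(m)-O(n^{1/\alpha})=\{1+o(1)\}nQ(1/m).\tag{5.21}$$

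For the tower $s=(1,1/m)$, put $\bar\lambda\equiv\lambda_A/m$ on each unit bin $A$. The bound on $f'/f$ gives
$$\kappa_1\le\sum_i\frac{(\lambda_i-\mu_i)^2}{\mu_i}\le\sum_i(\lambda_i/\bar\lambda-1)^2\le Cm\sum_{z\in\mathbb Z}(1+|z|)^{-2}=O(m).$$
For this tower, therefore,
$$R(s)\le nB(1/m)+V(m)+O(m)=\{1+o(1)\}nQ(1/m).\tag{5.22}$$

*Step (iii): conclusion.* By (5.22), $R_*\le\{1+o(1)\}nQ(h^*)$. The ratio $Q(th^*)/Q(h^*)$ is a continuous function of $t$ alone. It has a unique minimum at $t=1$, and diverges as $t\to0$ or $t\to\infty$. Since $R(\hat s)/R_*\to1$, (5.20) shows that $\log\{h(\hat s)/h^*\}$ is bounded in probability. Then (5.21) gives $h(\hat s)/h^*\to1$ in probability and $R_*\sim nQ(h^*)$. The assertion about $L(\hat s)$ follows from (4.2). □

## References

1. Akaike, H.: Information theory and an extension of the maximum likelihood principle. In: Petrov, B.N., Csáki, F. (eds.) Second Internat. Symp. on Information Theory, pp. 267–281. Budapest: Akadémiai Kiadó 1973
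2. Barron, A.R., Birgé, L., Massart, P.: Risk bounds for model selection via penalization. Probab. Th. Rel. Fields **113**, 301–413 (1999)
3. Barron, A.R., Györfi, L., van der Meulen, E.C.: Distribution estimation consistent in total variation and in two types of information divergence. IEEE Trans. Inf. Theory **38**, 1437–1454 (1992)
4. Berlinet, A., Brunel, E.: Cross-validated density estimates based on Kullback-Leibler information. J. Nonparametr. Stat. **16**, 493–513 (2004)
5. Birgé, L.: Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Stat. **42**, 273–325 (2006)
6. Birgé, L., Rozenholc, Y.: How many bins should be put in a regular histogram. ESAIM Probab. Stat. **10**, 24–45 (2006)
7. Boucheron, S., Lugosi, G., Massart, P.: Concentration inequalities. Oxford: Oxford University Press 2013
8. Castellan, G.: Modified Akaike's criterion for histogram density estimation. Technical report, Université Paris-Sud, Orsay 1999
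9. Devroye, L., Lugosi, G.: Bin width selection in multivariate histograms by the combinatorial method. Test **13**, 129–145 (2004)
10. Hall, P.: On Kullback-Leibler loss and density estimation. Ann. Stat. **15**, 1491–1519 (1987)
11. Hall, P.: Akaike's information criterion and Kullback-Leibler loss for histogram density estimation. Probab. Th. Rel. Fields **85**, 449–467 (1990)
12. Hogg, D.W.: Data analysis recipes: choosing the binning for a histogram. arXiv:0807.4820 (2008)
13. Lavine, M.: Some aspects of Polya tree distributions for statistical modelling. Ann. Stat. **20**, 1222–1235 (1992)
14. Paninski, L.: Estimation of entropy and mutual information. Neural Comput. **15**, 1191–1253 (2003)
15. Saumard, A., Navarro, F.: Finite sample improvement of Akaike's information criterion. IEEE Trans. Inf. Theory **67** (2021); arXiv:1803.02078
16. Schuster, E.F., Gregory, G.G.: On the nonconsistency of maximum likelihood nonparametric density estimators. In: Eddy, W.F. (ed.) 13th Symp. Interface Comput. Sci. Statist., pp. 295–298. New York: Springer 1981
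17. Stone, C.J.: An asymptotically optimal histogram selection rule. In: Le Cam, L.M., Olshen, R.A. (eds.) Proc. Berkeley Conf. in Honor of J. Neyman and J. Kiefer, vol. II, pp. 513–520. Belmont: Wadsworth 1985
18. Stone, M.: An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. J. R. Stat. Soc., Ser. B **39**, 44–47 (1977)
19. Taylor, C.C.: Akaike's information criterion and the histogram. Biometrika **74**, 636–639 (1987)
20. Yang, Y.: Mixing strategies for density estimation. Ann. Stat. **28**, 75–87 (2000)
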